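# One Small Trap Catches Gradient Descent at Nearly Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A large learning rate is believed to help gradient descent (GD) jump over small bad regions. Mohtashami, Jaggi and Stich support this belief with a bound on the probability of visiting such a region, whose exponent improves as the learning rate grows. We determine the optimal exponent for landscapes that are strongly convex outside the bad region, and find that it gets worse as the learning rate grows. Moreover, the worst case does not require knowing the learning rate. In every dimension $d\ge2$, for every condition number $\kappa>1$ and every distribution of learning rates, one landscape sends nearly all initializations and learning rates into one ball, of essentially the smallest size that a volume argument allows. The learning rates that end in a spurious minimum can approximate any measurable set. From a fixed initialization, nearly all learning rates can even pass through exactly the same point. Such focusing is impossible in dimension one, and it is impossible in any dimension if the learning rate is resampled at each step.

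## 1 Introduction

Gradient flow must cross everything on its path, whereas GD can step over an obstacle. Mohtashami, Jaggi and Stich [1] quantify this difference. They consider a function that is $L$-smooth and $\mu$-one-point strongly convex outside a set $X$, and arbitrary on $X$. Let $X$ have distance $c_X$ from the global minimum, and initialize uniformly on a set $W$ within distance $R$ of that minimum. Their Theorem 2 bounds the probability of visiting $X$ by

$$
2^d\Big(\frac{R}{c_X}\Big)^{-d/\log_2(1-\gamma\mu)}\frac{\operatorname{vol}X}{\operatorname{vol}W}. \tag{1}
$$

Here the learning rate satisfies $\gamma\le\mu/L^2$, and the underlying lemma also requires $\gamma\le1/(2L)$. The exponent is of order $d/(\gamma\mu)$, which suggests a large benefit from increasing $\gamma$.

We ask how far such a guarantee can be improved. A bad example for one known learning rate would be a weak answer. An adversary who knows $\gamma$ can put a trap where a step lands, and a slight change of $\gamma$ should defeat it. We therefore let the user draw $\gamma$ at random after the landscape has been fixed.

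In dimension one, this does defeat small traps. We show that in every higher dimension it does not improve the exponent at all. A strongly convex landscape can separate trajectories by learning rate, compensate for their different speeds, and bring them together again.

The paper makes three contributions:

- It constructs a single landscape that focuses GD onto prescribed targets for nearly all learning rates, including those above $2/L$.
- It identifies the optimal exponent as $d\log(1-\gamma L)/\log(1-\gamma\mu)$ in the strongly convex case, and within a factor of two in the setting of [1].
- It shows that resampling the learning rate at each step gives an avoidance bound independent of $R$ and $d$, which sampling it once cannot give.

## 2 Related Work

The closest work is [1], and (1) is the only quantitative bound we know for this problem. Our upper bound refines its volume argument. Our main contribution is the matching construction. A quadratic with eigenvalues $(\mu,L,\dots,L)$ already compresses $d-1$ directions as quickly as possible. It does not compress the direction of travel, which is the one that matters for jumping, and it does not synchronize different learning rates.

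Qualitative avoidance of null sets underlies the saddle-point results of Lee et al. [2]. Musat and Boumal [3] show that, for any $C^2$ objective and almost every step size, preimages of null sets under GD are null. These results need a random initialization. Theorem 1(b) below shows that a random learning rate cannot take its place in avoiding null sets.

Other lower bounds address different obstacles. Du et al. [4] make GD spend exponential time near saddle points. Agarwal, Goel and Zhang [5] build a nonconvex function around one prescribed schedule. Ziyin et al. [6] make SGD escape a saddle arbitrarily slowly at every learning rate. Ozgul et al. [7] separate decaying from fixed learning rates for SGD. Our construction uses exact gradients and is strongly convex everywhere outside the trap.

We borrow three ideas from outside optimization. The Lie-bracket argument that sorts learning rates is the ensemble-control method of Li and Khaneja [8]; see also [9]. Capturing trajectories by a periodic perturbation is a form of phase locking [10]. Reversing the order of fast and slow trajectories so that they meet again is the principle of Hahn's spin echo [11].

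## 3 Main Results

Write $\kappa=L/\mu>1$, and define

$$
\theta(\gamma)=\frac{\log(1-\gamma L)}{\log(1-\gamma\mu)}\quad(0<\gamma<1/L),\qquad
\theta(\gamma)=\infty\quad(1/L\le\gamma<1/\mu).
$$

On $(0,1/L)$, this function increases strictly from $\kappa$ to $\infty$.

**Focusing Nearly All Learning Rates.** The landscape in our main result depends on the distribution of $\gamma$, but not on the value drawn.

**Theorem 1 (Informal).** *Let $d\ge2$, and draw a constant learning rate from any distribution on $(0,1/\mu)$. There is a $\mu$-strongly convex, $L$-smooth function on which GD, started randomly at distance about $R$, passes with high probability within about $R^{1-\theta(\gamma)}$ of a prescribed point at distance one from the minimum. From a suitable fixed start, it can be made to hit that point exactly.*

Placing a local minimum at the target traps all these learning rates. We can also choose which rates are trapped. For example, the large ones can fail while the small ones succeed.

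**Optimality of the Construction.** No better exponent is possible, even for an adversary who knows $\gamma$.

**Theorem 2 (Informal).** *Under uniform initialization in the ball of radius $R$, GD is unlikely to visit a ball at distance one from the minimum whose radius is much smaller than $R^{1-\theta(\gamma)}$.*

**Importance of Resampling.** If the learning rate is drawn afresh at each step from a bounded density, the probability of visiting $X$ is $O(\operatorname{diam}X)$, uniformly in $R$ and $d$. Thus, on one landscape and with one distribution, drawing the rate once can almost always fail while drawing it repeatedly almost always succeeds.

## 4 Theoretical Analysis

We study the iteration $x_{t+1}=x_t-\gamma\nabla f(x_t)$.

**Definition 1.** For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $C^\infty$ functions on $\mathbb R^d$ with $\mu I\preceq\nabla^2f\preceq LI$ and $\min f=f(0)=0$.

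### 4.1 Focusing Nearly All Learning Rates

The construction rests on three lemmas. We state them for $d\ge2$ in the normalization $\mu<1<L$. Fix rational numbers $0<\ell_-<\ell_+$, and consider learning rates with

$$
\ell:=-\log(1-\gamma)\in[\ell_-,\ell_+),\qquad \hat\gamma:=\frac{\gamma}{1-\gamma}=e^\ell-1.
$$

Our functions have the form $f=\frac12\|x\|^2+h$. Here $h$ is a finite sum of smooth functions with disjoint compact supports avoiding $0$. The GD map is

$$
g(x)=e^{-\ell}\big(x-\hat\gamma\nabla h(x)\big).
$$

Call a function *weak* if its Hessian has norm at most $\eta:=\min\{1-\mu,\,L-1,\,e^{-\ell_+}/2\}$. If $h$ is weak, then $f\in\mathcal F_{\mu,L}$ and $\hat\gamma\nabla h$ is $\frac12$-Lipschitz. Hence $g$ has an inverse that is smooth in $(\gamma,x)$, and backward orbits are defined. Each forward step then decreases $\log\|x\|$ by an amount in $(0,\ell_++1)$.

Divide $[\ell_-,\ell_+)$ into $N$ half-open *cells* of length $\Delta$, and set

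$$
M=\lceil\log(1/\Delta)\rceil,\qquad D=M\Delta,\qquad r=D/10.
$$

We always take $\Delta$ sufficiently small; note that $r/\Delta\to\infty$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $d,\mu,L,\ell_\pm$.

The *ball at* $z\ne0$ is the closed ball with centre $z$ and radius $r\|z\|$. Its local coordinate is $y=(x-z)/\|z\|$. Two such balls are disjoint if their centres differ by at least $D$ in log-norm or in direction. To *place* $H$ at $z$, where $H$ is supported in $\|y\|\le r$, means to add $\|z\|^2H(y)$ to $h$. This scaling preserves the Hessian.

Let $\omega(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$. The first lemma finds room for all cells, even in the plane.

**Lemma 1 (Rails).** *Each cell $j$ can be given a rational period $\ell_j$ in its closure, a phase $s_j$, and an angle $\varphi_j\in[0,1]$, so that for $i\ne j$ one of the following holds:*

- *$|\varphi_i-\varphi_j|\ge D$;*
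- *$\varphi_i=\varphi_j$ and $\operatorname{dist}(s_i+\ell_i\mathbb Z,\ s_j+\ell_j\mathbb Z)\ge D$.*

*Rail* $j$ is the set $\{e^s\omega(\varphi_j):s\in s_j+\ell_j\mathbb Z\}$. The balls at all rail points are pairwise disjoint. Define

$$
\begin{aligned}
U^+(s)&=\{\|x\|>e^{s+1}\}\cup\{\text{balls at rail points with }\|z\|\ge e^s\},\\
U^-(s)&=\{\|x\|<e^{s-1}\}\cup\{\text{balls at rail points with }\|z\|\le e^s\}.
\end{aligned}
$$

The *terminal* of a rail is its innermost point in $U^+(s)$, or its outermost point in $U^-(s)$. The second lemma brings each trajectory to the rail of its own learning rate.

**Lemma 2 (Loading).** *Fix $\varepsilon>0$ and the law of $\gamma$. For every small $\Delta$ there is $b>1$ such that the following holds for every $s$ and every random point $x\ne0$, which may depend on $\gamma$.*

*Suppose $\log\|x\|\ge s+b$ almost surely. Then there is a weak $h$, supported in $U^+(s)$ and with zero gradient at the terminals, with the following property. With probability at least $1-3\varepsilon$, the forward orbit of $x$ stays in $U^+(s)$ until it reaches the ball at the terminal of its rail, where its local coordinate is $O(\Delta)$.*

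*If instead $\log\|x\|\le s-b$ almost surely, the same holds for $U^-(s)$ and the backward orbit.*

It remains to join forward and backward orbits. On rail $j$, put $\omega=\omega(\varphi_j)$ and

$$
\tau=\frac{\ell-\ell_j}{\Delta},\qquad Y=\frac y\Delta,\qquad \rho=e^{-\Delta\tau},\qquad \delta=\frac{1-\rho}{\Delta}.
$$

The cell lies within $|\tau|\le1$. We regard $\gamma,\rho,\delta$ as functions of $\tau\in[-3,3]$, and take $C^2$ norms on that interval. If $\Delta^2\hat H(y/\Delta)$ is placed at a rail point, one step gives the following coordinate at the next rail point:

$$
Y^+=\rho\big(Y-\hat\gamma\nabla\hat H(Y)\big)-\delta\omega. \tag{2}
$$

Without a perturbation, larger learning rates run ahead. The third lemma turns the family of iterates around, so that they are behind and will catch up.

**Lemma 3 (Echo).** *For every $C$ there is an integer $S$ such that the following holds for all small $\Delta$. Let $A_{\rm in},A_{\rm out}:[-3,3]\to\mathbb R^d$ be smooth, with*

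$$
\|A_{\rm in}+S\tau\omega\|_{C^2}\le C,\qquad \|A_{\rm out}-S\tau\omega\|_{C^2}\le C.
$$

*Weak functions can be placed at any $S$ consecutive points of the rail so that $S$ steps of (2) send $A_{\rm in}(\tau)$ exactly to $A_{\rm out}(\tau)$, for every $|\tau|\le1$.*

Appendices A–C prove the lemmas. Appendix D combines them into the following theorem, where we return to general $\mu,L$.

**Theorem 1 (Formal).** *Let $d\ge2$, $0<\mu<L$ and $\varepsilon\in(0,1)$. Let $\gamma$ have any law on $(0,1/\mu)$. Let $p(\gamma)$ be a Borel function taking finitely many values on the unit sphere, and let $\beta(\gamma)<\theta(\gamma)-1$ be a real Borel function. There are $q<1$ and $R_0$ with the following properties.*

*(a) For every $R\ge R_0$ and every law of $x_0$ independent of $\gamma$, there is $f\in\mathcal F_{\mu,L}$ such that, with probability at least $\Pr[\|x_0\|\ge\varepsilon R]-\varepsilon$,*

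$$
\|x_{t+1}\|\le q\|x_t\|\ \text{ for all }t,\qquad \|x_T-p(\gamma)\|\le R^{-\beta(\gamma)}\ \text{ for some }T.
$$

*(b) There are $f\in\mathcal F_{\mu,L}$ and a deterministic $x_0$ with $\|x_0\|>2$ such that, with probability at least $1-\varepsilon$, some iterate equals $p(\gamma)$.*

As in [1], we may now change the function on a small set.

**Corollary 1.** *Let $d,\mu,L,\varepsilon,\gamma$ be as above, and let $\mathcal T\subset(0,1/\mu)$ be any Borel set. Initialize uniformly in the ball $\|x\|\le R$. For all large $R$ there is a $C^\infty$ function with the following properties.*

- *It agrees with a member of $\mathcal F_{\mu,L}$ outside the ball of radius $R^{1-\kappa}$ around a unit vector $x^\dagger$.*
- *Its unique global minimum is $0$, and $x^\dagger$ is a local minimum with Hessian $\mu I$.*
- *With probability at least $1-\varepsilon$, GD converges to $x^\dagger$ if $\gamma\in\mathcal T$, and to $0$ otherwise.*

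### 4.2 Optimality of the Construction

**Theorem 2 (Formal).** *Let $X$ be closed, with $0<c_X:=\operatorname{dist}(0,X)\le R$. Let $\gamma<1/L$ and $0<q<1$. Suppose that on $\mathbb R^d\setminus X$ the gradient is $L$-Lipschitz and $\|x-\gamma\nabla f(x)\|\le q\|x\|$. If $x_0$ is uniform on $W\subset\{\|x\|\le R\}$, then*

$$
\Pr[\text{GD visits }X]\le\frac1{\gamma L}\Big(\frac R{c_X}\Big)^{d\log(1-\gamma L)/\log q}\ \frac{\operatorname{vol}X}{\operatorname{vol}W}.
$$

If $f$ agrees with a member of $\mathcal F_{\mu,L}$ outside $X$, we can take $q=1-\gamma\mu$. The exponent is then $d\theta(\gamma)$. When $W$ is the whole ball, a ball of radius $R^{-\beta}$ around a unit vector is therefore visited with vanishing probability if $\beta>\theta(\gamma)-1$. Theorem 1 attains every $\beta<\theta(\gamma)-1$. So both exponents are optimal.

Under the weaker assumptions of [1] with $\gamma\le\mu/L^2$, we can take $q=\sqrt{1-\gamma\mu}$, because $1-2\gamma\mu+\gamma^2L^2\le1-\gamma\mu$. Our examples also satisfy those assumptions. The best possible exponent in (1) thus lies between $d\theta(\gamma)$ and $2d\theta(\gamma)$. For $\kappa\ge2$, it lies between $d\kappa$ and $4d\kappa$ at every admissible learning rate. The exponent stated in (1) is at least of order $d\kappa^2$, and its decrease like $1/\gamma$ comes from slack in the estimate.

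### 4.3 Importance of Resampling

**Proposition 3.** *Let $X$ be closed with $c_X\ge1$, and let $f$ agree with a member of $\mathcal F_{\mu,L}$ outside $X$. Let $x_0\notin X$ and $R\ge\max\{1,\|x_0\|\}$. Let $\nu$ be a law on $[\gamma_0,1/L]$, where $\gamma_0>0$, with density at most $\bar\nu$.*

*(a) If each step uses an independent sample from $\nu$, then GD visits $X$ with probability at most $\bar\nu\operatorname{diam}(X)/(\gamma_0\mu^2)$.*

*(b) If $d=1$ and all steps use the same sample from $\nu$, then GD visits $X$ with probability at most $\bar\nu\operatorname{vol}(X)\log R/(\gamma_0\mu^2)$.*

Apply Corollary 1 with this law and $\mathcal T=(0,1/\mu)$. A rate drawn once is trapped with probability at least $1-\varepsilon$. Resampled rates reach the global minimum with probability $1-O(R^{1-\kappa})$. Part (b) shows that the condition $d\ge2$ is necessary. Appendices E–G contain the remaining proofs.

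## 5 Future Work

Our construction is asymptotic, and we make no attempt to bound $R_0$. The optimal trap size at moderate $R$ remains open, as does the factor of two under one-point strong convexity. The examples are worst cases, and we do not claim that they occur in neural networks. It would be useful to find natural assumptions that exclude them.

## 6 Conclusion

The picture of a long step passing over a narrow hole is reliable in dimension one once the learning rate is randomized. With a second dimension, even an almost isotropic, strongly convex landscape can arrange for nearly all constant learning rates to land in the hole. Increasing or hiding the learning rate does not improve the worst-case exponent, whereas resampling it protects against every trap of small diameter.

## A Proof of Lemma 1

Let $K=M^2$. Split the cells into blocks of at most $K^2M$ consecutive cells, all but the last of full size. Split each block into residue classes modulo $KM$. The cells of one class have left endpoints $\ell^\circ+iKD$, with $0\le i<K$. Put

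$$
\alpha=\frac{\ell^\circ}{\lfloor\ell^\circ/(KD)\rfloor},\qquad\text{so that}\qquad 0\le\alpha-KD=O(K^2D^2).
$$

Give cell $i$ of this class the period $\ell^\circ+i\alpha$ and the phase $iD$. The period is rational. It exceeds the left endpoint by $O(K^3D^2)=O(M^8\Delta^2)\le\Delta$, so it lies in the closed cell.

All periods of the class belong to $\alpha\mathbb Z$, so progression $i$ is contained in $iD+\alpha\mathbb Z$. Since $\alpha\ge KD$, distinct progressions in the class have distance at least $D$.

There are at most $N/K+KM$ classes. Assign them the angles $0,D,2D,\dots$. These lie in $[0,1]$, because

$$
(N/K+KM)D=(\ell_+-\ell_-)/M+M^4\Delta\longrightarrow0.\qquad\square
$$

## B Proof of Lemma 2

We treat both cases together. Upper signs refer to forward orbits and lower signs to backward orbits. The words "after" and "beyond" refer to the direction of travel. Number the cells so that $\varphi_1\le\dots\le\varphi_N$. Successive shells and stages below are separated by at least $\ell_++2$ in log-norm.

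**Step 1: A shell applies a flow to the direction.** For a smooth function $u$ on the unit sphere, let $\Phi_u^t$ be the flow of its spherical gradient. Define

$$
c(\gamma)=\hat\gamma/\ell=(e^\ell-1)/\ell.
$$

This function is strictly increasing and exceeds $1$. Choose a smooth $\chi\ge0$, supported in $(0,1)$, with integral $1$. Set

$$
h_n(x)=-\frac1n\,\chi\Big(\frac{\log\|x\|}{n}\Big)\|x\|^2\,u\Big(\frac{x}{\|x\|}\Big).
$$

In this step, constants may depend on $u$. The Hessian of $h_n$ is $O(1/n)$, so $h_n$ is weak for large $n$. Write $x=e^v\omega$ with $\|\omega\|=1$. One GD step gives

$$
v^+=v-\ell+O(1/n),\qquad \omega^+=\omega+\frac{\hat\gamma}{n}\chi(v/n)\nabla u(\omega)+O(n^{-2}).
$$

The clock $t(v)=\int_{v/n}^\infty\chi$ increases by $(\ell/n)\chi(v/n)+O(n^{-2})$. Consequently, $\Phi_u^{-c\,t(v)}(\omega)$ changes by $O(n^{-2})$ per step.

Crossing the shell takes $O(n)$ steps. It therefore applies $\Phi_u^{c}$ to the direction, with uniform error $O(1/n)$. For backward orbits, using $-u$ gives the same conclusion. Directions outside the support of $u$ are unchanged. By dilation, the shell can be put at any radius.

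**Step 2: Sorting by learning rate.** Let $J\subset(1,\infty)$ be a compact interval containing the range of $c$. We claim that, for every continuous $v:J\to\mathbb R^d$, the map

$$
(c,\omega)\mapsto\Phi^1_{\langle v(c),\cdot\rangle}(\omega)
$$

is a uniform limit of compositions $\Phi^c_{u_m}\circ\dots\circ\Phi^c_{u_1}$, where the $u_i$ do not depend on $c$.

Put $Q(v)=\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}$. Apply $e^{tQ(v)}$ to $(\omega,1)$ and rescale the last coordinate to $1$. The resulting curve solves $\dot\omega=v-\langle v,\omega\rangle\omega$, so this action is $\Phi^t_{\langle v,\cdot\rangle}$.

In the Banach algebra of continuous matrix functions on $J$, let $\mathcal G$ be the closure of the set of finite products of functions $c\mapsto e^{cQ(v)}$. Define

$$
\mathfrak g=\{A:e^{tA}\in\mathcal G\text{ for all real }t\}.
$$

The Lie product and commutator formulas show that $\mathfrak g$ is a closed Lie algebra. It contains $cQ(v)$ for every $v$. Since $d\ge2$, there is a unit vector $w\perp v$, and

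$$
[[Q(v),Q(w)],Q(w)]=Q(v).
$$

By induction, $\mathfrak g$ contains $c^{2k+1}Q(v)$ for every $k\ge0$. Odd polynomials are dense in $C(J)$, so $\mathfrak g$ contains $Q(v(c))$ for every continuous $v$. This proves the claim.

Choose compact subsets $I_j$ of the cells with total probability at least $1-\varepsilon$, and discard the other learning rates. Prepare $\lceil1/\varepsilon\rceil$ lists of angles

$$
2.2<\psi_1<\dots<\psi_N<2.4,
$$

with no angle used twice. Surround all the antipodes $-\omega(\psi_j)$ by disjoint open spherical caps. For each list, consider the event that the direction of $x$ lies in the cap belonging to its cell. These events are disjoint, so one has probability at most $\varepsilon$. Use that list and discard that event.

Take a continuous $v$ equal to $t\,\omega(\psi_j)$ on the values of $c$ corresponding to $I_j$. As $t\to\infty$, its flow sends all retained directions of cell $j$ uniformly to $\omega(\psi_j)$. By the claim and Step 1, finitely many shells achieve this to any desired accuracy.

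Choose the accuracy so that there are nested open caps $V_1\subset\dots\subset V_N$, centred at $\omega(2)$ and with radii below $1/2$, satisfying two conditions:

- The directions of cell $j$ lie in a fixed compact subset of $V_j\setminus\overline{V_{j-1}}$, where $V_0=\emptyset$.
- All retained directions have angular distance at least $0.1$ from the arc $\omega([0,2])$.

**Step 3: Following a track.** Choose a smooth nonincreasing $m$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $|m'|\le3$. Define a compactly supported radial function by

$$
\nabla H(y)=\pm\frac\eta4\,m(\|y\|/r)\,y.
$$

It is weak. We call it a *well* for the upper sign and a *hill* for the lower sign.

Let $P=\mathrm{id}-\hat\gamma\nabla h$ in the forward case, and let $P$ be the inverse of this map in the backward case. In both cases, the orbit alternates between $P$ and multiplication by $e^{\mp\ell}$. In a ball carrying $H$, the map $P$ has the form $y\mapsto a(y)y$, where $0<a\le1$. Moreover, $a\le1-c_0$ for $\|y\|\le r/2$, with $c_0>0$ independent of $\Delta$.

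A *track* for a cell is a sequence of centres $z_k$, each carrying $H$, such that

$$
\|e^{\mp\ell}z_k-z_{k+1}\|=O(\Delta)\|z_{k+1}\|
$$

throughout the cell. Let $y_k$ be the coordinate at $z_k$ just before $P$ is applied. If $\|y_k\|\le r/2$, then

$$
\|y_{k+1}\|\le(1+O(\Delta))(1-c_0)\|y_k\|+O(\Delta).
$$

Thus a coordinate that is $O(\Delta)$ stays $O(\Delta)$, regardless of the length of the track. The actual orbit point has coordinate $y_k$ or $a(y_k)y_k$, so the same bound applies to it.

**Step 4: Capturing one cell at a time.** Stage $j$ begins after cells $1,\dots,j-1$ have reached their rails. Those rails carry $H$ from the arrival point to the terminal, so Step 3 keeps their orbits in place.

Write $\omega=\omega(2)$. Choose a smooth $u$ that vanishes outside $V_j$ and is a function of the distance to $\omega$, with negative derivative inside $V_j$ away from the centre. Apply Step 1 to a large multiple of $u$. This brings the directions of cell $j$ within angle $\Delta$ of $\omega$. The support of this perturbation avoids the rails and the directions of later cells.

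Next, place $H$ at the points $z_k=e^{s_0\mp k\ell'}\omega$, for $0\le k\le n_0$. In the forward case, take $\ell'$ to be the left endpoint of the cell minus $\Delta$. In the backward case, take the right endpoint plus $\Delta$. In both cases,

$$
\rho_0:=e^{\mp(\ell-\ell')}\in[e^{-2\Delta},e^{-\Delta}].
$$

Define $z_k$ for negative $k$ by the same formula, but place nothing there.

Temporarily choose $s_0$ uniformly in an interval of length $\ell'$ that starts $\ell_++2$ beyond the shell. The first orbit point $\bar x$ beyond the shell does not depend on $s_0$. There is an index $k$, with $|k|=O(1)$, such that

$$
0\le\log(\|\bar x\|/\|z_k\|)<\ell'.
$$

This logarithm is uniform on $[0,\ell')$. By averaging, we can fix $s_0$ so that it is at most $\ell'-2r$, except on a fraction $2r/\ell'\le\varepsilon$ of the retained orbits of the cell. Discard those orbits.

As long as the orbit meets no other ball, its coordinates satisfy

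$$
y_{k+1}=\rho_0a_ky_k-(1-\rho_0)\omega,\qquad 0<a_k\le1.
$$

The component perpendicular to $\omega$ starts at $O(\Delta)$ and does not grow. The component $v_k=\langle y_k,\omega\rangle$ starts above $-\Delta$. Whenever $v_k>0$,

$$
-(1-\rho_0)\le v_{k+1}\le v_k-(1-\rho_0).
$$

Convexity of the norm also gives $\|\omega+y_{k+1}\|\le\max\{1,\|\omega+y_k\|\}$. Hence, while $v_k>0$, we have $1<\|\omega+y_k\|\le e^{\ell'-2r}$. This confirms that the orbit meets no other ball of the chain.

Within $O(1/\Delta)$ steps we therefore have $\|y_k\|=O(\Delta)$. If this happens at a negative index, the bound survives the $O(1)$ steps to index $0$. A fixed $n_0=O(1/\Delta)$ thus captures every retained orbit of the cell.

Now extend the track in two parts. First, keep the angle at $2$ and use log-norm steps of size in $[\ell_j,\ell_j+\Delta]$ to reach a log-norm in $s_j+\ell_j\mathbb Z$. Second, use steps of size exactly $\ell_j$ while lowering the angle to $\varphi_j$, by at most $\Delta$ per step. Both parts take $O(1/\Delta)$ steps.

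By Lemma 1, each previously occupied rail has either angle at most $\varphi_j-D$, or log-norms at distance at least $D$ from $s_j+\ell_j\mathbb Z$. So the new balls are disjoint from the occupied ones. They also avoid the directions of later cells. This completes stage $j$.

The total discarded probability is at most $3\varepsilon$. There are finitely many lists in Step 2, and every shell and stage has logarithmic thickness bounded independently of $s$ and of the law of $x$. Choose $b$ large enough to fit them all between log-norms $s\pm b$ and $s\pm(\ell_++3)$. All supports are disjoint, so the sum is weak. $\square$

## C Proof of Lemma 3

Choose a unit vector $\omega^\perp$ perpendicular to $\omega$, and set

$$
w_k=-\cos(\pi k/S)\,\omega+\sin(\pi k/S)\,\omega^\perp.
$$

Let $Y_0=A_{\rm in}$, $Y_S=A_{\rm out}$, and $Y_k=S\tau w_k$ for $0<k<S$. By (2), it suffices to arrange that, for $|\tau|\le1$,

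$$
\nabla\hat H_k(Y_k(\tau))=F_k(\tau):=\hat\gamma^{-1}\big[Y_k-\rho^{-1}(Y_{k+1}+\delta\omega)\big].
$$

In this proof, constants may depend on $C$ but not on $S$. We have $\|w_{k+1}-w_k\|\le\pi/S$, $\|\rho^{-1}-1\|_{C^2}=O(\Delta)$ and $\|\delta\|_{C^2}=O(1)$. Hence $\|F_k\|_{C^2}=O(1)$ whenever $\Delta\le1/S$.

Fix $k$. The function $t=\langle Y_k(\tau),w_k\rangle/S$ is within $O(1/S)$ of $\tau$ in $C^2$. For large $S$, it is a change of variable whose range contains $[-2,2]$. Also, $\|Y_k(\tau)\|<3S/2$ for $|\tau|\le1$.

In the new variable, write $\Gamma(t)=Y_k/S$ and $F(t)=F_k$. Both have $C^2$ norm $O(1)$, and $\langle\Gamma(t),w_k\rangle=t$. Fix a smooth cutoff $\zeta$, equal to $1$ on $\|u\|\le3/2$ and supported in $\|u\|<2$. Define

$$
E(u)=\zeta(u)\Big[\int_0^t\langle F,\Gamma'\rangle+\langle F(t),u-\Gamma(t)\rangle\Big],\qquad t=\langle u,w_k\rangle.
$$

The gradient of the bracket is

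$$
F(t)+\langle F'(t),u-\Gamma(t)\rangle w_k.
$$

Thus $\nabla E(\Gamma(t))=F(t)$ on the required part of the curve, and $\|\nabla^2E\|=O(1)$.

Set $\hat H_k(Y)=S\,E(Y/S)$. It has the required gradient, and its Hessian is $O(1/S)$. Fix $S$ large enough to make it weak. In the original local coordinate, its support lies in $\|y\|\le2S\Delta$, which is inside $\|y\|\le r$ for small $\Delta$. $\square$

## D Proof of Theorem 1

We allow a total loss of probability $11\varepsilon$. Running the proof with $\varepsilon/11$ gives the statement.

**Step 1: Normalization.** For $\lambda\in(\mu,L)$, define $\theta_\lambda$ like $\theta$, with $\lambda$ in place of $\mu$. As $\lambda\downarrow\mu$, every fixed $\gamma$ eventually satisfies $\gamma<1/\lambda$ and $\beta(\gamma)+1<\theta_\lambda(\gamma)$. Choose $\lambda$ so that this holds with probability at least $1-\varepsilon$.

Replace $(f,\gamma,\mu,L)$ by $(f/\lambda,\lambda\gamma,\mu/\lambda,L/\lambda)$. This leaves the iterates unchanged and gives $\mu<1<L$. After a further loss of $\varepsilon$, we may condition on $\ell\in[\ell_-,\ell_+)$ for suitable rational $\ell_\pm$. We are now in the setting of Section 4.1, with

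$$
e^\ell\max\{1-\gamma L,0\}<e^{-\beta(\gamma)\ell}. \tag{3}
$$

**Step 2: Strong wells.** Let $\bar\gamma_j$ be the supremum of the learning rates in cell $j$, and put $\Lambda_j=\min\{L,1/\bar\gamma_j\}$. These numbers exceed $1$ by an amount bounded below independently of $\Delta$.

Choose a smooth nonincreasing $m_0$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with

$$
|t\,m_0'(t)|\le(1-\mu)/(L-1).
$$

It exists because $\int_0^1dt/t$ diverges. A *strong well* is the compactly supported radial function with

$$
\nabla H(y)=(\Lambda_j-1)\,m_0(\|y\|/r)\,y.
$$

The eigenvalues of $I+\nabla^2H$ are $1+(\Lambda_j-1)m_0$ and $1+(\Lambda_j-1)(m_0+tm_0')$, where $t=\|y\|/r$. They lie in $[\mu,L]$.

For $Y=O(1)$, both cutoffs $m_0$ and $m$ equal $1$. Equation (2) becomes $Y^+=\sigma_+Y-\delta\omega$ in a strong well, and $Y^+=\sigma_-Y-\delta\omega$ in a hill from Appendix B. Here

$$
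\sigma_+=\rho\big(1-\hat\gamma(\Lambda_j-1)\big)=e^{\ell_j}(1-\gamma\Lambda_j),\qquad \sigma_-=\rho(1+\hat\gamma\eta/4).
$$

On $[-3,3]$ we have $|\sigma_+|\le1-c_1$ and $\sigma_-\ge1+c_1$, with $c_1>0$ independent of $\Delta$. On the cell, $\sigma_+\ge0$. The fixed points

$$
Z_\pm(\tau)=\frac{\delta\,\omega}{\sigma_\pm-1}
$$

therefore have $C^2$ norm $O(1)$.

In an empty ball, the step is $G(Y)=\rho Y-\delta\omega$. As $\Delta\to0$, we have $\rho\to1$ and $\delta\to\tau$ in $C^2$. Hence there is $C$, independent of $S$, with the following property. Whenever $\Delta$ is small in terms of $S$ and $\|\xi_\pm\|_{C^2}\le1$, the curves

$$
A_{\rm in}=G^S(Z_++\xi_+),\qquad A_{\rm out}=G^{-S}(Z_-+\xi_-) \tag{4}
$$

satisfy the bounds in Lemma 3. Fix the $S$ that the lemma supplies for this $C$.

Now fix $\Delta$ small enough for all the lemmas, and so that coordinates $Y=O(S)$ lie inside their balls. By (3) and pointwise convergence, we may also require that

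$$
\sigma_+<e^{-\beta(\gamma)\ell_j} \tag{5}
$$

outside a set of probability $\varepsilon$.

**Step 3: The inner part.** Apply the backward case of Lemma 2 to $x=p(\gamma)$, with $s=b$. Each retained $\gamma$ has a coordinate $Y_-=O(1)$ at its terminal, from which GD reaches $p(\gamma)$ exactly while staying in $U^-(b)$.

By inner regularity, we may discard probability $\varepsilon$ and retain finitely many disjoint compact sets of learning rates, on each of which the cell, the target and the number of steps are constant. Since $g^{-1}$ is smooth in $(\gamma,x)$, cutoffs extend $Y_-$ to a smooth function of $\tau\in[-3,3]$ for each cell.

Place hills at the next $n$ outward points of each rail. For large $n$,

$$
\xi_-:=\sigma_-^{-n}(Y_--Z_-)
$$

has $C^2$ norm at most $1$. For retained $\gamma$, the point $Z_-+\xi_-$ at the outermost hill reaches $Y_-$ in $n$ steps. All intermediate coordinates are $O(1)$, so the affine formula of Step 2 applies.

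Reserve the next $3S$ outward points of each rail. The middle $S$ will carry the functions from Lemma 3, and the others stay empty. With the curves (4), an orbit entering the reserved points at $Z_++\xi_+$ then reaches $p(\gamma)$ exactly.

**Step 4: Part (a).** Take $\xi_+=0$. Everything built so far is independent of $R$ and of the law of $x_0$.

Let $s=\log(\varepsilon R)-b$. For large $R$, this exceeds the log-norm of every reserved point. Apply the forward case of Lemma 2 to $x_0$ conditioned on $\|x_0\|\ge\varepsilon R$; if that event is null, there is nothing to prove. Fill all rail points between the new terminals and the reserved points with strong wells. Rail $j$ receives

$$
n_j\ge\frac{\log R}{\ell_j}-C_1
$$

of them. Here and below, $C_1,C_2$ are independent of $R$ and of the law of $x_0$.

The sets $U^+(s)$, $U^-(b)$ and the intermediate rail balls are pairwise disjoint. The parts of the construction therefore do not interfere, and $f\in\mathcal F_{\mu,L}$.

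By (2), a retained orbit enters the first strong well at some $Y_+=O(1)$. It then enters the reserved points at

$$
Z_++\sigma_+^{n_j}(Y_+-Z_+). \tag{6}
$$

The orbit starting at $Z_+$ reaches $p(\gamma)$ in a number of steps bounded independently of $R$. The GD map is $(1+L)$-Lipschitz. Hence the actual orbit comes within

$$
C_2\,\sigma_+^{(\log R)/\ell_j-C_1}
$$

of $p(\gamma)$. By (5), this is $o(R^{-\beta(\gamma)})$ for every retained $\gamma$. The bound depends only on $\gamma$ and $R$. So there is $R_0$ beyond which it is at most $R^{-\beta(\gamma)}$, except with probability $\varepsilon$.

Finally, $\|\nabla h(x)\|\le\|x\|/2$ everywhere. For a weak summand this follows from $\eta\le1/2$ and its zero gradient at $0$. For a strong well at $z$ it follows from $\|\nabla h\|\le Lr\|z\|$. Therefore $\|g(x)\|\le(1-\gamma/2)\|x\|$, and we can take $q=(1+e^{-\ell_-})/2$.

**Step 5: Part (b).** Fix $s$ beyond the reserved points, and fix $x_0$ with $\log\|x_0\|=s+b$. Apply the forward case of Lemma 2. As in Step 3, after discarding probability $\varepsilon$, the entry coordinate $Y_+$ extends smoothly to $[-3,3]$ for each cell.

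The periods are rational, so they have a common positive multiple $\ell_*$. For an integer $k\ge0$, replace $x_0$ by $e^{k\ell_*}x_0$, and replace the outer perturbation $h(x)$ by $e^{2k\ell_*}h(e^{-k\ell_*}x)$. This preserves the rails and $Y_+$. Fill the gap with strong wells as before. Their number $n_j$ tends to infinity with $k$, so

$$
\xi_+:=\sigma_+^{n_j}(Y_+-Z_+)
$$

has $C^2$ norm at most $1$ for large $k$. Use this $\xi_+$ in (4). By (6) and Step 3, every retained orbit reaches $p(\gamma)$ exactly. $\square$

## E Proof of Corollary 1

With the increasing function $c$ from Appendix B,

$$
(\log\theta)'(\gamma)=\frac{c(\gamma L)-c(\gamma\mu)}{\gamma}>0\qquad(0<\gamma<1/L).
$$

Since $\theta(0+)=\kappa$, we have $\theta>\kappa$. Apply Theorem 1(a) with $\varepsilon/3$ and

$$
\beta=\min\{(\kappa+\theta)/2-1,\ \kappa\}.
$$

Take $p=x^\dagger$ on $\mathcal T$ and $p=-x^\dagger$ elsewhere. Put $\varrho=R^{1-\kappa}$. Because $\beta>\kappa-1$, for large $R$ the following holds with probability at least $1-\varepsilon$: the norms contract by $q$, and some $x_T$ lies within $\varrho/2$ of $p(\gamma)$.

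Let $X$ be the closed ball of radius $\varrho$ around $x^\dagger$. Choose a smooth cutoff $0\le\zeta\le1$, supported in $X$ and equal to $1$ on the concentric ball of radius $\varrho/2$. Define

$$
\tilde f=(1-\zeta)f+\zeta\Big(1+\frac\mu2\|x-x^\dagger\|^2\Big).
$$

This function has the first two stated properties.

For large $R$, the iterates of $f$ before time $T$ have norm at least $(1-\varrho)/q>1+\varrho$. Thus $f$ and $\tilde f$ have the same iterates up to time $T$. If $\gamma\in\mathcal T$, each later step multiplies $x-x^\dagger$ by $1-\gamma\mu$, so GD converges to $x^\dagger$. Otherwise $x_T\notin X$, and all later iterates have norm at most $q(1+\varrho)<1-\varrho$. They avoid $X$ and converge to $0$. $\square$

## F Proof of Theorem 2

Let $g(x)=x-\gamma\nabla f(x)$, and let $W_t$ be the set of starting points whose first visit to $X$ occurs at time $t$. This set is empty for $t>T:=\log(R/c_X)/\log(1/q)$. For $x,x'\in W_t$,

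$$
\|g^t(x)-g^t(x')\|\ge(1-\gamma L)^t\|x-x'\|.
$$

Thus $W_t$ is the image of a subset of $X$ under a $(1-\gamma L)^{-t}$-Lipschitz map. It follows that $\operatorname{vol}W_t\le(1-\gamma L)^{-dt}\operatorname{vol}X$. Finally,

$$
\sum_{0\le t\le T}(1-\gamma L)^{-dt}\le\frac{(1-\gamma L)^{-dT}}{1-(1-\gamma L)^d}\le\frac1{\gamma L}\Big(\frac R{c_X}\Big)^{d\log(1-\gamma L)/\log q}.\qquad\square
$$

## G Proof of Proposition 3

Changing $f$ on $X$ does not affect the first visit to $X$, so assume $f\in\mathcal F_{\mu,L}$. Then $\|x_{t+1}\|\le(1-\gamma_0\mu)\|x_t\|$ and $\|\nabla f(x_t)\|\ge\mu\|x_t\|$.

(a) A step from $x_t$ can enter $X$ only if $\|x_t\|\ge1$. The learning rates for which it does so lie in an interval of length at most $\operatorname{diam}(X)/(\mu\|x_t\|)$. Its conditional probability of entering $X$ is at most $\bar\nu$ times this length. Along every trajectory,

$$
\sum_{t:\|x_t\|\ge1}\frac1{\|x_t\|}\le\sum_{k\ge0}(1-\gamma_0\mu)^k=\frac1{\gamma_0\mu}.
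$$

Summing the conditional probabilities and taking expectations proves (a).

(b) By symmetry, assume $x_0\ge0$. The iterates stay nonnegative. Their derivatives $v_t=\partial x_t/\partial\gamma$ satisfy $v_0=0$ and

$$
v_{t+1}=(1-\gamma f''(x_t))v_t-f'(x_t).
$$

By induction, $v_t\le0$ and $v_{t+1}\le-\mu x_t\le-\mu x_{t+1}$. So for $t\ge1$, the map $\gamma\mapsto x_t$ is nonincreasing, with slope at most $-\mu$ wherever $x_t\ge1$. Hence $\Pr[x_t\in X]\le\bar\nu\operatorname{vol}(X)/\mu$. Only the times $1\le t\le\log R/(\gamma_0\mu)$ can contribute, and a union bound proves (b). $\square$
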